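\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newcommand{\w}{\bm{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tran}{{\sf T}}
\newcommand{\eqdef}{\:\overset{\Delta}{=}\:}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Estimating Posterior Means in High Dimensions\\ with Optimal Query Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many gradient evaluations are needed to estimate the mean of a strongly log-concave density proportional to $e^{-NJ(w)}$ on $\R^d$. Averaging independent Langevin chains lets the injected noise pass straight into the estimate. We instead correlate the noises so that they cancel in the network centroid, as graph-homomorphic perturbations do in private distributed learning, and we extend the cancellation to higher powers of the noise. When $J$ is well conditioned and its derivatives of orders $2$ to $K$ are bounded, we reach error $\epsilon$ with
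$O(\min_{1\le k<K}\{d^{\lfloor (k-1)/2\rfloor}+(d/N)^k/\epsilon^2\})$
queries. Whenever this count is polynomial in $d$, we prove that no adaptive randomized algorithm improves on it by more than a constant factor. Thus the Monte Carlo rate is optimal when $K=2$ or $N\le d$. Otherwise it can be beaten by a power of $N/d$, which we identify exactly.
\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{osterior} means arise throughout learning and inference. They are the Bayes estimators under quadratic loss, the predictions of exponential-weights methods, and the outputs of optimal denoisers. They rarely have a closed form and must be computed from evaluations of a risk function and its gradient. Each evaluation may require a pass over the data, so the number of evaluations is the natural measure of cost.

Two strategies are in common use. The first averages the outputs of a sampler, such as a discretized Langevin diffusion \cite{dalalyan,durmus,shen}. In dimension $d$ and with $N$ observations, it needs about $d/(N\epsilon^2)$ independent samples to reach Euclidean error $\epsilon$. Much work has gone into making these samples cheap. One sample of constant accuracy from a well-conditioned target is now known to cost only $d^{o(1)}$ queries \cite{openai}, and multilevel methods amortize the cost of discretization \cite{giles,giles2,ge}. Neither development lowers the number of samples. The second strategy corrects the posterior mode by a Laplace expansion \cite{tierney,shun}. Such expansions are accurate when $N\gg d^2$ \cite{katsevich}, and their range has been pushed close to $N\gg d$ \cite{katsevich2}. An expansion of fixed order, however, leaves a bias that does not shrink with the budget.

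There are also tools for reducing the variance of a sampler. Antithetic methods correlate several chains \cite{hammersley,nusken,piponi}, while control variates subtract a term with known mean \cite{mira}. For small noise, symmetrization \cite{goodman} and control variates built from an asymptotic expansion \cite{takahashi} are known to raise the order of the variance. These last two works are the closest precursors of our estimator, although they do not bound the number of queries as the dimension grows. On the side of lower bounds, results are available for sampling \cite{chewi}, for normalizing constants \cite{ge}, and for integration in fixed dimension \cite{bakhvalov,mathe}. To our knowledge, it has remained open how many queries the mean requires in high dimension, and in particular how far any method can go beyond the Monte Carlo rate.

A useful idea comes from a different subject. In private distributed learning, agents add noise to their messages, and independent noise accumulates in the network centroid. Rizk, Vlaski, and Sayed \cite{rizk}, building on \cite{vlaski}, avoid this accumulation with \textit{graph-homomorphic} perturbations, whose weighted sum over the network is zero. Each agent still receives a full amount of noise, but the centroid feels it only through the gradients. A network of Langevin chains has the same two needs: each chain requires its noise in order to explore the posterior, while the average should contain as little of it as possible.

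In this work, we use that idea to determine the query complexity of the mean for well-conditioned risks, up to constant factors and for all polynomial budgets. We first generalize the graph-homomorphic condition so that the first $k-1$ powers of the noise cancel, and we control the remainder uniformly in the dimension, the step-size, and time. We then show that the mean of the cancelled terms can be restored with $O(d^{\lfloor (k-1)/2\rfloor})$ queries. Finally, we prove a matching lower bound for all algorithms. The case $k=1$ of the upper bound involves no cancellation and is essentially the multilevel method of \cite{giles2,ge}. The new results are the upper bounds for $k\ge2$ and the sharp lower bounds for every $k$.

\section{Problem Setup}

We consider a risk $J:\R^d\to\R$ and a number $N>0$, which plays the role of a sample size or an inverse temperature. The goal is to estimate the mean of the density:
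\begin{equation}\label{eq:target}
\pi(w)\propto e^{-NJ(w)}.
\end{equation}
The radius of this distribution is on the order of:
\begin{equation}
\gamma\eqdef\sqrt{d/N}.
\end{equation}
For $s\neq0$, we let $m(s)$ be the mean of the density proportional to $e^{-dJ(w)/s^2}$. The function $m(\cdot)$ is even, and the quantity we seek is $m(\gamma)$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a multilinear map. For a random vector, $\|\bm{x}\|_{L^p}\eqdef(\E\|\bm{x}\|^p)^{1/p}$.

\subsection{Modeling Conditions}

As is usual in the study of sampling, we take the minimizer of the risk to be known and place it at the origin.

\begin{assumption}[\textbf{Convexity and smoothness}]\label{ass:conv}
The risk is twice continuously differentiable, $\nabla J(0)=0$, and for some constants $0<\nu<1<\delta$:
\begin{equation}
\nu I\le\nabla^2J(w)\le\delta I\quad\text{for all }w.
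\end{equation}
\end{assumption}
\noindent Any bounds $0<\nu<\delta$ can be brought to this form by moving a constant factor between $J$ and $N$.

\begin{assumption}[\textbf{Order of smoothness}]\label{ass:high}
For some integer $K\ge2$ and constant $\beta>0$, the risk is $K$ times continuously differentiable and:
\begin{equation}
\|\nabla^jJ(w)\|\le\beta\quad\text{for all }w\text{ and }3\le j\le K.
\end{equation}
\end{assumption}
\noindent For $K=2$, this adds nothing to Assumption \ref{ass:conv}. As an example with larger $K$, let $J$ be a strongly convex quadratic regularizer plus $\frac1N\sum_i\ell_i(u_i^\tran w)$, where the losses $\ell_i$ are convex with bounded derivatives of orders $2$ to $K$. Both assumptions then hold, after centering and scaling, if $\frac1N\sum_i|u_i^\tran v|^K$ is bounded over unit vectors $v$.

\begin{definition}[\textbf{Query complexity}]
A query at $w$ returns $J(w)$ and $\nabla J(w)$. An algorithm may be adaptive and randomized, and may compute with real numbers without restriction between queries. We set:
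\begin{equation}
e(n)\eqdef\inf_{\widehat{\bm m}}\ \sup_J\ \|\widehat{\bm m}-m(\gamma)\|_{L^2},\qquad
n(\epsilon)\eqdef\min\{n\ge1:e(n)\le\epsilon\},
\end{equation}
where the infimum is over algorithms that make at most $n$ queries, and the supremum is over risks that satisfy Assumptions \ref{ass:conv} and \ref{ass:high}.
\end{definition}

The symbols $c$, $C$, and $\mu_0$ denote positive constants, and $c$ and $C$ may change from line to line. They depend only on $\nu,\delta,\beta,K$, and on the integers $r$ and $R$ where these appear. They never depend on $d$, $N$, $n$, or $\epsilon$.

\section{Mean Estimation}

\subsection{Langevin Recursion}

Let $\bm B$ be a Brownian motion indexed by $t\le0$, whose increment over a time $t'$ has covariance $(2t'/d)I$. The diffusion:
\begin{equation}\label{eq:sde}
\mathrm{d}\w=-\nabla J(\w)\,\mathrm{d}t+s\,\mathrm{d}\bm B
\end{equation}
has stationary mean $m(s)$. We discretize it with the gradient evaluated at a random time, as in \cite{shen,kruse}. Fix a step-size $\mu$ and a horizon $T$ that is a multiple of $\mu$. Let $t_i=-T+i\mu$, draw $\bm\tau_i$ uniformly from $[t_{i-1},t_i]$ independently of everything else, and set:
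\begin{equation}
\bm g_i=\bm B(t_i)-\bm B(t_{i-1}),\qquad \bm g_i'=\bm B(\bm\tau_i)-\bm B(t_{i-1}).
\end{equation}
Starting from $\w_0=0$, the recursion with noise level $s$ is:
\begin{align}
\bm\phi_i&=\w_{i-1}+s\bm g_i',\label{eq:rec1}\\
\w_i&=\w_{i-1}-\mu\nabla J(\bm\phi_i)+s\bm g_i.\label{eq:rec2}
\end{align}
We denote the final iterate, with index $T/\mu$, by $\w(s)$. The first result describes how it depends on the noise level.

\begin{lemma}[\textbf{Expansion in the noise level}]\label{lem:exp}
Let $1\le k\le K-1$, $\mu\le\mu_0$, and $s\neq0$, with $|s|\le1$ if $k\ge2$. Then:
\begin{equation}\label{eq:exp}
\w(s)=\sum_{j=1}^{k-1}s^j\bm y_j+s^k\bm z(s),
\end{equation}
where the $\bm y_j$ do not depend on $s$. There is a function $\bm z^\infty(s)$ of the path $\bm B$, not depending on $\mu$, $T$, or the $\bm\tau_i$, such that:
\begin{equation}\label{eq:rem}
\|\bm z^\infty(s)\|_{L^2}\le C,\qquad
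\|\bm z(s)-\bm z^\infty(s)\|_{L^2}\le C\big(\mu+e^{-\nu T/8}\big).
\end{equation}
Moreover, for some deterministic vectors $m_j$ that do not depend on $s$:
\begin{equation}\label{eq:meanexp}
m(s)=m_{<k}(s)+s^k\,\E\bm z^\infty(s),\qquad m_{<k}(s)\eqdef\sum_{j=1}^{k-1}m_js^j.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:exp}.
\end{proof}

For $s=\gamma<1$, the leading fluctuation in \eqref{eq:exp} has size $\gamma$. Averaging $n$ independent chains reduces it to $\gamma/\sqrt n$, which is the Monte Carlo rate. We next remove this term, and the ones after it, by cancellation.

\subsection{Graph-Homomorphic Noise}

Let $P$ agents run \eqref{eq:rec1}--\eqref{eq:rec2} with the same path $\bm B$ and the same times $\bm\tau_i$. Agent $p$ uses the noise level $\alpha_p\gamma$, where $0<|\alpha_p|\le1$. The agents combine their iterates only at the end, with weights $q_p$, to form the centroid:
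\begin{equation}\label{eq:cent}
\w_c\eqdef\sum_{p=1}^Pq_p\,\w(\alpha_p\gamma).
\end{equation}

\begin{definition}[\textbf{Graph-homomorphic noise of order $k$}]
The noise has order $k$ if:
\begin{equation}\label{eq:gh}
\sum_{p=1}^Pq_p\alpha_p^j=0,\qquad j=1,\ldots,k-1.
\end{equation}
\end{definition}
\noindent For $k=2$, this says that the weighted sum of the injected noises is zero at every iteration, which is the principle of \cite{vlaski,rizk}. For larger $k$, the weighted sums of their tensor powers below the $k$th vanish as well. This requires weights of both signs.

\begin{theorem}[\textbf{Fluctuation of the network centroid}]\label{thm:cent}
Let the noise have order $k\le K-1$, let $\mu\le\mu_0$, and let $\gamma\le1$ if $k\ge2$. Put $S=\sum_p|q_p||\alpha_p|^k$. There is a function $\w_c^\infty$ of $\bm B$, not depending on $\mu$, $T$, or the $\bm\tau_i$, such that:
\begin{align}
\E\w_c^\infty&=\sum_{p=1}^Pq_p\,m(\alpha_p\gamma),\label{eq:centmean}\\
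\|\w_c^\infty\|_{L^2}&\le CS\gamma^k,\\
\|\w_c-\w_c^\infty\|_{L^2}&\le CS\gamma^k\big(\mu+e^{-\nu T/8}\big).\label{eq:centerr}
\end{align}
\end{theorem}
\begin{proof}
See Appendix \ref{app:cent}.
\end{proof}

The factor $\gamma^k$ multiplies the discretization error as well as the fluctuation. This is why the gain in variance does not have to be paid for with smaller steps. For $k=2$, we may take two agents with $\alpha_p=\pm1$ and $q_p=1/2$. Since $m(\cdot)$ is even, the mean in \eqref{eq:centmean} is then exactly $m(\gamma)$.

\subsection{Restoring the Cancelled Terms}

For larger $k$, the cancellation also removes part of the mean. We arrange for that part to be the polynomial $m_{<k}(\gamma)$. Given $0<\theta\le1$, take $P=k$ agents with:
\begin{equation}\label{eq:design}
\alpha_1=q_1=1,\qquad \alpha_p=\theta(p-1)/k\quad(2\le p\le k),
\end{equation}
and let $q_2,\ldots,q_k$ solve the Vandermonde system \eqref{eq:gh}. The first agent explores the posterior, while the others stay near the mode and supply the cancelling terms. The missing polynomial can be computed without sampling.

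\begin{lemma}[\textbf{Cost of the coefficients}]\label{lem:coef}
In \eqref{eq:meanexp}, $m_j=0$ for odd $j$. For $2\le 2L<k$, a deterministic algorithm with at most $Cd^L$ queries approximates $m_{2L}$ to any prescribed accuracy, uniformly over the admissible risks.
\end{lemma}
\begin{proof}
See Appendix \ref{app:coef}.
\end{proof}

The estimator adds this polynomial to a multilevel average of centroids. Most of the centroids use a constant step-size and a constant horizon, and a few finer ones correct the bias.

\begin{theorem}[\textbf{Error of the graph-homomorphic estimator}]\label{thm:upper}
Under Assumptions \ref{ass:conv} and \ref{ass:high}, for every $1\le k\le K-1$ and $n\ge Cd^{\lfloor(k-1)/2\rfloor}$:
\begin{equation}\label{eq:upper}
e(n)\le C\,\frac{\gamma^k}{\sqrt n}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\subsection{Limits of Noise Cancellation}

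In Theorem \ref{thm:upper}, two further orders of cancellation become available each time the budget passes a power of $d$. One might hope to reach them sooner with a better coupling, a learned control variate, or some other use of adaptivity. The next theorem rules this out.

\begin{theorem}[\textbf{Lower bound for all algorithms}]\label{thm:lower}
Fix an integer $r\ge1$. If $d\ge C$ and $1\le n\le c\,d^r$, then:
\begin{equation}\label{eq:lower}
e(n)\ge c\,\frac{\Gamma_r}{\sqrt n},\qquad
\Gamma_r\eqdef\min_{1\le k\le\min\{2r,\,K-1\}}\gamma^k.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The proof hides the mean in the spherical average of a random polynomial map of degree $2r$. After $n\le c\,d^r$ queries, there is a sum of squares that vanishes at every query point, together with its gradient, and still has a large average. Squares of this kind underlie the cubature bounds of Stroud \cite{stroud} and Vyb\'iral \cite{vybiral}. We choose a Gaussian prior under which this polynomial has norm $O(\sqrt n)$, while a typical draw has derivatives bounded independently of $d$. Combining the two bounds gives the main result.

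\begin{theorem}[\textbf{Query complexity of the mean}]\label{thm:main}
Under Assumptions \ref{ass:conv} and \ref{ass:high}, let:
\begin{equation}\label{eq:Q}
Q\eqdef\min_{1\le k\le K-1}\left\{d^{\lfloor(k-1)/2\rfloor}+\frac{(d/N)^k}{\epsilon^2}\right\}.
\end{equation}
Then $n(\epsilon)\le CQ$. If $Q\le d^R$ for a fixed integer $R$, then also $n(\epsilon)\ge cQ$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\section{Comparative Analysis}

We now specialize Theorem \ref{thm:main} to two settings. The comparisons are analytical, and all budgets are polynomial in $d$.

\subsection{Standard Log-Concave Targets}

If $K=2$, or if $N\le d$, the minimum in \eqref{eq:Q} is attained at $k=1$. With the normalization $N=1$ of the sampling literature:
\begin{equation}
n(\epsilon)=\Theta\big(1+d/\epsilon^2\big).
\end{equation}
In the worst case, therefore, no variance reduction method saves even a logarithmic factor. Estimating the mean to constant error takes $\Theta(d)$ queries, although one approximate sample takes $d^{o(1)}$ when the condition number is two \cite{openai}.

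\subsection{Large-Sample Posteriors}

Let $K\ge3$ and $N\ge d$. A natural target is $\epsilon=N^{-1/2}$, the order of the posterior standard deviation in a single direction. Independent sampling needs about $d$ samples for this accuracy, whereas:
\begin{equation}
n(N^{-1/2})=\Theta\big(1+d^2/N\big).
\end{equation}
The threshold $N\asymp d^2$ of the Laplace approximation is thus the point below which every algorithm needs a growing number of queries.

For higher accuracy, let $K\ge2r+1$ and $Cd^{r-1}\le n\le c\,d^r$. Table \ref{tab:rates} compares the errors. The optimal rate combines the factor $n^{-1/2}$ of sampling with the factor $(d/N)^r$ of the expansion. For instance, if $N=d^{1+a}$ with $a>0$, then the optimal error at the budgets $n=Cd^{r-1}$ is of order $d^{-a}n^{-1/2-a}$.

\begin{table}[h]
\centering
\caption{Order of the error for $N\ge d$ and $Cd^{r-1}\le n\le c\,d^r$.}\label{tab:rates}
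\begin{tabular}{ll}
\hline
Average of $n$ exact independent samples & $(d/N)^{1/2}\,n^{-1/2}$\\
Expansion $m_{<2r}(\gamma)$ alone (Lemmas \ref{lem:exp} and \ref{lem:coef}) & $(d/N)^{r}$\\
Graph-homomorphic estimator (Theorem \ref{thm:upper}) & $(d/N)^{r}\,n^{-1/2}$\\
Lower bound for all algorithms (Theorem \ref{thm:lower}) & $(d/N)^{r}\,n^{-1/2}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

We have determined the number of queries needed to estimate the mean of a well-conditioned log-concave distribution, for every order of smoothness and every polynomial budget. The optimal rate is attained by Langevin chains whose noises cancel in their centroid, together with a deterministic correction. We have not determined the dependence on the condition number $\delta/\nu$, or the rate for budgets that are superpolynomial in $d$. The analysis also assumes exact gradients, which matters because the higher-order estimator uses finite differences and large weights.

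\appendices

\section{Proof of Lemma \ref{lem:exp}}\label{app:exp}

In this appendix, $p\ge2$ is a moment exponent. Only finitely many values are needed, all bounded in terms of $K$, so the constants may depend on $p$. We take $\mu_0\le1/\delta$. We use the following standard inequality (see \cite{rio} for the scalar case). If $\E[\bm Z|\bm X]=0$, then:
\begin{equation}\label{eq:smooth}
\|\bm X+\bm Z\|_{L^p}^2\le\|\bm X\|_{L^p}^2+(p-1)\|\bm Z\|_{L^p}^2.
\end{equation}
Indeed, $t\mapsto\|\bm X+t\bm Z\|_{L^p}^2$ has zero derivative at $0$, and H\"older's inequality bounds its second derivative by $2(p-1)\|\bm Z\|_{L^p}^2$. Note also that $\bm g_i$ and $\bm g_i'$ have $L^p$ norms at most $C\sqrt\mu$.

\textit{Step 1: A triangular system.} For $y=(y_1,\ldots,y_k)\in(\R^d)^k$, let $W(t)=\sum_{j=1}^kt^jy_j$ and define:
\begin{align}
b_j(y)&\eqdef\frac1{j!}\,\frac{\mathrm{d}^j}{\mathrm{d}t^j}\nabla J(W(t))\Big|_{t=0},\qquad j<k,\\
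b_k(y)&\eqdef s^{-k}\Big(\nabla J(W(s))-\sum_{j<k}s^jb_j(y)\Big).\label{eq:bk}
\end{align}
Then $b(0)=0$, the block $b_j$ depends only on $y_1,\ldots,y_j$, and only $b_k$ depends on $s$.

Put $A(t)=\nabla^2J(W(t))$. By the chain rule and the assumptions, $\|A^{(i)}(t)\|\le C(1+\|y\|)^i$ for $|t|\le1$ and $i\le k-1$. For $l\le j<k$ and for $l\le k$, respectively:
\begin{equation}
\frac{\partial b_j}{\partial y_l}=\frac{A^{(j-l)}(0)}{(j-l)!},\qquad
\frac{\partial b_k}{\partial y_l}=s^{l-k}\Big(A(s)-\sum_{i=0}^{k-l-1}\frac{s^i}{i!}A^{(i)}(0)\Big).
\end{equation}
Taylor's theorem now gives, for all $j\le k$:
\begin{equation}\label{eq:struct}
\nu I\le\frac{\partial b_j}{\partial y_j}\le\delta I,\qquad
\Big\|\frac{\partial b_j}{\partial y_l}\Big\|\le C(1+\|y\|)^k\quad(l<j),
\end{equation}
where the first matrix is symmetric. In particular, $\|b_j(y_{<j},0)\|\le C(1+\|y_{<j}\|)^{k+1}$.

Write $\iota g=(g,0,\ldots,0)$ and consider the recursion:
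\begin{equation}\label{eq:aug}
\bm y^i=\bm y^{i-1}-\mu\,b(\bm y^{i-1}+\iota\bm g_i')+\iota\bm g_i,\qquad\bm y^0=0.
\end{equation}
By \eqref{eq:bk}, the sum $\sum_js^j\bm y_j^i$ satisfies \eqref{eq:rec1}--\eqref{eq:rec2}. This proves \eqref{eq:exp}, with $\bm z(s)$ equal to the last block of the final iterate. We compare \eqref{eq:aug} with the solution of:
\begin{equation}
\mathrm{d}\bm Y=-b(\bm Y)\,\mathrm{d}t+\iota\,\mathrm{d}\bm B,\qquad\bm Y(-T')=0,
\end{equation}
where $T'\ge T$ is arbitrary. In the same way, $\sum_js^j\bm Y_j$ solves \eqref{eq:sde}.

\textit{Step 2: Moments.} The generator of $\bm Y_1$ maps $\|y_1\|^p$ to at most $-p\nu\|y_1\|^p+p(p-1)\|y_1\|^{p-2}$. Hence $\|\bm Y_1(t)\|_{L^p}\le C$. For $j\ge2$, \eqref{eq:struct} gives:
\begin{equation}
\frac{\mathrm{d}}{\mathrm{d}t}\|\bm Y_j\|\le-\nu\|\bm Y_j\|+C(1+\|\bm Y_{<j}\|)^{k+1}.
\end{equation}
By induction on $j$, the solution exists for all times, and $\bm Y(t)$ and $b(\bm Y(t))$ have $L^p$ norms at most $C$. It follows that $\|\bm Y(t)-\bm Y(t')\|_{L^p}\le C\sqrt\mu$ when $|t-t'|\le\mu$.

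For the discrete process, $\|y_1-\mu b_1(y_1)\|\le(1-\mu\nu)\|y_1\|$, and the shift by $\bm g_i'$ changes the first block of \eqref{eq:aug} by at most $C\mu^{3/2}$ in $L^p$. Using \eqref{eq:smooth} with $\bm Z=\bm g_i$, and then Young's inequality:
\begin{equation}
\|\bm y_1^i\|_{L^p}^2\le(1+\mu\nu)\big[(1-\mu\nu)^2\|\bm y_1^{i-1}\|_{L^p}^2+C\mu\big]+C\mu^2
\le(1-\mu\nu)\|\bm y_1^{i-1}\|_{L^p}^2+C\mu.
\end{equation}
For $j\ge2$:
\begin{equation}
\|\bm y_j^i\|\le(1-\mu\nu)\|\bm y_j^{i-1}\|+C\mu\big(1+\|\bm y_{<j}^{i-1}\|+\|\bm g_i'\|\big)^{k+1}.
\end{equation}
Thus $\|\bm y^i\|_{L^p}\le C$, again by induction on the block.

\textit{Step 3: Error recursion.} Let $\bm e^i=\bm y^i-\bm Y(t_i)$ and fix a block $j$. Then $\bm e_j^i=\bm e_j^{i-1}+\bm D_i-\bm\zeta_i$, where:
\begin{align}
\bm D_i&\eqdef-\mu\big[b_j(\bm y^{i-1}+\iota\bm g_i')-b_j(\bm Y(\bm\tau_i))\big],\\
\bm\zeta_i&\eqdef\mu\,b_j(\bm Y(\bm\tau_i))-\int_{t_{i-1}}^{t_i}b_j(\bm Y(t))\,\mathrm{d}t.
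\end{align}
Let $\E_i$ denote the expectation given $\bm B$ and $\bm\tau_1,\ldots,\bm\tau_{i-1}$. Since $\bm\tau_i$ is uniform, $\E_i\bm\zeta_i=0$. Step 2 and \eqref{eq:struct} give $\|\bm\zeta_i\|_{L^p}\le C\mu^{3/2}$.

The two arguments of $b_j$ in $\bm D_i$ differ by $\bm e^{i-1}+\int_{t_{i-1}}^{\bm\tau_i}b(\bm Y(t))\,\mathrm{d}t$. Set $a_i=\|\bm e_j^i\|_{L^p}$ and $E_i=\|\bm e_{<j}^i\|_{L^{2p}}$, with $E_i=0$ if $j=1$. We change block $j$ first and the earlier blocks afterwards. By \eqref{eq:struct} and H\"older's inequality:
\begin{equation}
\bm D_i=-\mu\bm H_i\bm e_j^{i-1}+\bm R_i,\qquad
\nu I\le\bm H_i\le\delta I,\qquad\|\bm R_i\|_{L^p}\le C\mu(E_{i-1}+\mu).
\end{equation}
Apply \eqref{eq:smooth} with $\bm X=\E_i[\bm e_j^{i-1}+\bm D_i]$ and $\bm Z=\bm D_i-\E_i\bm D_i-\bm\zeta_i$. For small enough $\mu_0$:
\begin{align}
a_i^2&\le\big[(1-\mu\nu)a_{i-1}+C\mu(E_{i-1}+\mu)\big]^2+C\big(\mu^2a_{i-1}^2+\mu^2E_{i-1}^2+\mu^3\big)\notag\\
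&\le(1-\mu\nu/2)\,a_{i-1}^2+C\mu\big(E_{i-1}^2+\mu^2\big).
\end{align}
We have $a_0\le C$ by Step 2. If $E_i^2\le C(\mu^2+e^{-\nu i\mu/4})$ for all $i$, then iterating shows that $a_i^2$ obeys a bound of the same form. Induction on $j$, with $p=2^{k-j+1}$ for block $j$, yields:
\begin{equation}\label{eq:strong}
\|\bm y^{T/\mu}-\bm Y(0)\|_{L^2}\le C\big(\mu+e^{-\nu T/8}\big)\quad\text{for every }T'\ge T.
\end{equation}

\textit{Step 4: The limit.} Compare two values of $T'$ with the same discrete iterate in \eqref{eq:strong}, and take $\mu$ small and $T$ large. This shows that $\bm Y(0)$ is Cauchy in $L^2$ as $T'\to\infty$. Its limit $\bm Y^\infty$ is a function of $\bm B$, has $L^2$ norm at most $C$, and satisfies \eqref{eq:strong}. Its first $k-1$ blocks do not depend on $s$. By strong convexity, \eqref{eq:sde} converges to its stationary law in the quadratic Wasserstein distance, so $\sum_js^j\E\bm Y_j^\infty=m(s)$. Setting $\bm z^\infty(s)=\bm Y_k^\infty$ and $m_j=\E\bm Y_j^\infty$ gives \eqref{eq:rem} and \eqref{eq:meanexp}.

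\section{Proof of Theorem \ref{thm:cent}}\label{app:cent}

All agents share the vectors $\bm y_j$ in \eqref{eq:exp}, so condition \eqref{eq:gh} removes them from the centroid:
\begin{equation}
\w_c=\gamma^k\sum_pq_p\alpha_p^k\,\bm z(\alpha_p\gamma).
\end{equation}
Define $\w_c^\infty$ by the same formula with $\bm z^\infty$ in place of $\bm z$. The two norm bounds follow from \eqref{eq:rem}. By \eqref{eq:meanexp}:
\begin{equation}\label{eq:centmean2}
\E\w_c^\infty=\sum_pq_p\big[m(\alpha_p\gamma)-m_{<k}(\alpha_p\gamma)\big].
\end{equation}
Finally, $\sum_pq_pm_{<k}(\alpha_p\gamma)=0$ by \eqref{eq:gh}, which proves \eqref{eq:centmean}.

\section{Proof of Lemma \ref{lem:coef}}\label{app:coef}

The remainder in \eqref{eq:meanexp} is $O(|s|^k)$, so the $m_j$ are determined by the behaviour of $m(s)$ as $s\to0$. The odd coefficients vanish because $m(\cdot)$ is even. To identify the others, we keep $d$ fixed and use the classical diagram form of the Laplace expansion \cite{shun}.

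Let $H=\nabla^2J(0)$, $\sigma=s/\sqrt d$, and $\bm x\sim\mathcal N(0,H^{-1})$. A change of variables gives:
\begin{equation}\label{eq:ratio}
m(s)=\sigma\,\frac{\E[\bm x\,e^{-U_\sigma(\bm x)}]}{\E[e^{-U_\sigma(\bm x)}]},\qquad
U_\sigma(x)\eqdef\int_0^1(1-t)\,x^\tran\big(\nabla^2J(t\sigma x)-H\big)x\,\mathrm{d}t.
\end{equation}
The derivatives of $U_\sigma$ in $\sigma$, up to order $K-2$, are bounded by polynomials in $\|x\|$. Also, $U_\sigma(x)+\frac12x^\tran Hx\ge\frac\nu2\|x\|^2$. We may therefore differentiate the ratio $K-2$ times under the expectations. Its Taylor coefficients up to that order are those of the formal series:
\begin{equation}
\sum_{v\ge0}\frac{(-1)^v}{v!}\,\mathrm{cum}(\bm x,\underbrace{U,\ldots,U}_{v}),\qquad
U=\sum_{j=3}^K\frac{\sigma^{j-2}}{j!}\nabla^jJ(0)[\bm x,\ldots,\bm x],
\end{equation}
where $\mathrm{cum}$ is the joint cumulant.

We use the diagram formula \cite{peccati}. It states that the joint cumulant of several products of centered jointly Gaussian variables is a sum over those pairings of the variables that connect all the products. Each pairing contributes the product of the covariances of its pairs.

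It follows that the coefficient of $\sigma^{2L}$ in \eqref{eq:ratio}, which is $d^Lm_{2L}$, is a fixed linear combination of at most $C$ values of connected multigraphs. Each graph has a root of degree one and $v$ other vertices, whose degrees $j_a\ge3$ satisfy:
\begin{equation}
\sum_{a=1}^v(j_a-2)=2L-1.
\end{equation}
Its value is found by placing $\nabla^{j_a}J(0)$ on the vertices and $H^{-1}$ on the edges, and contracting every index except that of the root.

Such a graph has $v+1$ vertices and $(1+\sum_aj_a)/2=v+L$ edges. Exactly $L$ edges therefore lie outside a spanning tree. On each of them, substitute $H^{-1}=\sum_{i=1}^de_i(H^{-1}e_i)^\tran$, where the $e_i$ are the coordinate vectors. The value becomes a sum of $d^L$ contractions over a tree. We evaluate each one from the leaves to the root. A vertex of degree $j$ receives $j-1$ vectors and passes $H^{-1}\nabla^jJ(0)[u_1,\ldots,u_{j-1},\cdot]$ to its parent. This takes $2^{j-1}$ queries, because:
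\begin{equation}
\nabla^jJ(0)[u_1,\ldots,u_{j-1},\cdot]=\lim_{h\to0}\frac1{(2h)^{j-1}}\sum_{\varsigma\in\{\pm1\}^{j-1}}\Big(\prod_l\varsigma_l\Big)\nabla J\Big(h\sum_l\varsigma_lu_l\Big).
\end{equation}
The matrix $H$ is obtained in the same way from $2d$ queries.

All degrees satisfy $j\le2L+1\le K-1$. By Assumption \ref{ass:high}, each difference quotient thus has error at most $\beta h(\sum_l\|u_l\|)\prod_l\|u_l\|$. Since $H\ge\nu I$ and the computation has finitely many steps, its error tends to zero with $h$, uniformly over $J$. The number of queries is at most $Cd^L$ for every $h$.

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

If $\gamma>1$, the case $k=1$ of \eqref{eq:upper} implies the others. We may therefore assume that $k=1$ or $\gamma\le1$. Let $n'\ge1$ be an integer, and use \eqref{eq:design} with $\theta=1/\sqrt{n'}$. Condition \eqref{eq:gh} reads:
\begin{equation}
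\sum_{p=2}^kq_p\Big(\frac{p-1}k\Big)^j=-\theta^{-j},\qquad j=1,\ldots,k-1.
\end{equation}
The matrix of this system is invertible and depends only on $k$. Hence $|q_p|\le C\theta^{1-k}$ and $\sum_{p\ge2}|q_p|\alpha_p^k\le C\theta$. In particular, $S\le C$. Separating the first agent in \eqref{eq:centmean2}, and using Lemma \ref{lem:exp} for the others:
\begin{equation}\label{eq:bias}
\big\|\E\w_c^\infty+m_{<k}(\gamma)-m(\gamma)\big\|\le C\gamma^k/\sqrt{n'}.
\end{equation}

Choose a constant multiple $T_0$ of $\mu_0$ with $e^{-\nu T_0/8}\le1/2$. Let $\w_c^{(\ell)}$ be the centroid with step-size $2^{-\ell}\mu_0$ and horizon $(\ell+1)T_0$. Put $\bm\Delta_0=\w_c^{(0)}$ and $\bm\Delta_\ell=\w_c^{(\ell)}-\w_c^{(\ell-1)}$, where both centroids use the same Brownian path. By Theorem \ref{thm:cent}:
\begin{equation}
\|\w_c^{(\ell)}-\w_c^\infty\|_{L^2}\le C2^{-\ell}\gamma^k,\qquad\|\bm\Delta_\ell\|_{L^2}\le C2^{-\ell}\gamma^k.
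\end{equation}
One copy of $\bm\Delta_\ell$ costs at most $C(\ell+1)2^\ell$ queries.

For $0\le\ell\le\ell_*=\lceil\frac12\log_2n'\rceil$, let $\bar{\bm\Delta}_\ell$ be the average of $n_\ell=\lceil n'2^{-3\ell/2}\rceil$ copies, with all copies independent. Let $\widehat m_{<k}$ approximate $m_{<k}(\gamma)$ within $\gamma^k/\sqrt{n'}$, as in Lemma \ref{lem:coef}. The estimator is:
\begin{equation}
\widehat{\bm m}\eqdef\widehat m_{<k}+\sum_{\ell=0}^{\ell_*}\bar{\bm\Delta}_\ell.
\end{equation}
The expectations telescope to $\widehat m_{<k}+\E\w_c^{(\ell_*)}$, so the bias is at most $C\gamma^k/\sqrt{n'}$ by \eqref{eq:bias}. The variance is at most $C\gamma^{2k}\sum_\ell4^{-\ell}/n_\ell\le C\gamma^{2k}/n'$. The number of queries is at most:
\begin{equation}
Cd^{\lfloor(k-1)/2\rfloor}+C\sum_{\ell=0}^{\ell_*}\big(n'2^{-3\ell/2}+1\big)(\ell+1)2^\ell\le C\big(d^{\lfloor(k-1)/2\rfloor}+n'\big).
\end{equation}
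Taking $n'=\lfloor cn\rfloor$ proves \eqref{eq:upper}.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $D=\lfloor d/2\rfloor$ and $D'=d-D$, and write $w=(x,y)\in\R^{D'}\times\R^D$.

\textit{Step 1: A random polynomial map.} For $l=1,\ldots,D'$, let $\bm G_l$ be a $D^r\times D^r$ matrix and let $\bm h_l$ be a scalar, with all entries independent standard Gaussians. Define $\bm f:\R^D\to\R^{D'}$ by:
\begin{equation}\label{eq:poly}
\bm f_l(y)\eqdef\frac1{\sqrt{D'}}\Big(\langle y^{\otimes r},\bm G_l\,y^{\otimes r}\rangle+\frac{\bm h_l}{\sqrt n}\|y\|^{2r}\Big).
\end{equation}
Let $\bar{\bm f}$ be the average of $\bm f$ over the unit sphere.

View $(\bm G_l)_l$ as a multilinear form in $2r+1$ vectors. Its norm is at most twice its maximum absolute value over $\frac1{2(2r+1)}$-nets of the unit spheres. There are at most $e^{Cd}$ such values, and each is a standard Gaussian. Hence there is an event $\mathcal G$ of probability at least $0.9$ on which this norm and $\|\bm h\|$ are both at most $C\sqrt d$. On $\mathcal G$, the map $\bm f$ and its derivatives up to order $K$ have norm at most $C$ on the ball of radius $4$.

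\textit{Step 2: The average is hard to estimate.} Suppose an algorithm adaptively chooses $y_1,\ldots,y_n$, observes $\bm f$ and its whole Jacobian at these points, and outputs $\widehat{\bm f}$. We claim that:
\begin{equation}\label{eq:hard}
\mathbb P\Big(\|\widehat{\bm f}-\bar{\bm f}\|\ge\frac1{4\sqrt n}\Big)\ge0.9.
\end{equation}

Condition on the algorithm's internal randomness. Each query reveals the same linear functionals of every pair $(\bm G_l,\bm h_l)$. Let $\mathcal K$ be the common kernel of all the revealed functionals. Given the observations, the projections of the pairs onto $\mathcal K$ are independent standard Gaussian vectors in $\mathcal K$. This follows by induction on the queries: the next functionals are fixed given the past, and orthogonal components of a standard Gaussian vector are independent.

Let $\Pi$ be the orthogonal projection onto the span of $y_1^{\otimes r},\ldots,y_n^{\otimes r}$. The pair $(-\Pi,\sqrt n)$ has squared Euclidean norm at most $2n$. Through \eqref{eq:poly}, it corresponds to the polynomial $F/\sqrt{D'}$, where:
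\begin{equation}
F(y)=\|y\|^{2r}-\|\Pi y^{\otimes r}\|^2=\|(I-\Pi)y^{\otimes r}\|^2.
\end{equation}
This polynomial is nonnegative and vanishes at every query point, so its gradient vanishes there too. Thus $(-\Pi,\sqrt n)\in\mathcal K$.

We next bound the spherical average $\bar F$. For a standard Gaussian $\bm u\in\R^D$, Wick's formula expresses $\E[\bm u^{\otimes r}(\bm u^{\otimes r})^\tran]$ as a sum of matrices $M$, one for each pairing of the $2r$ factors. There are two kinds:
\begin{itemize}
\item The $r!$ pairings that match every left factor to a right factor give permutation matrices. For these, $\mathrm{Tr}(\Pi M)\le n$.
\item Any other pairing has $i\ge1$ pairs within each side. Up to permutations, its matrix is $(\mathrm{vec}(I)\mathrm{vec}(I)^\tran)^{\otimes i}\otimes I^{\otimes(r-2i)}$, with nuclear norm $D^{r-i}$. For these, $\mathrm{Tr}(\Pi M)\le D^{r-1}$.
\end{itemize}
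Since $\E\|\bm u\|^{2r}\ge D^r$, the conditions $n\le c\,d^r$ and $d\ge C$ give:
\begin{equation}
\bar F=1-\frac{\E\|\Pi\bm u^{\otimes r}\|^2}{\E\|\bm u\|^{2r}}\ge1-\frac{r!\,n+(2r-1)!!\,D^{r-1}}{D^r}\ge\frac12.
\end{equation}

Given the observations, the coordinates of $\bar{\bm f}$ are therefore independent Gaussians with a common variance of at least $\bar F^2/(2nD')\ge1/(8nD')$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. The probability that $\|\widehat{\bm f}-\bar{\bm f}\|^2<1/(16n)$ is then at most $\mathbb P(\chi^2_{D'}\le D'/2)\le8/D'$. This proves \eqref{eq:hard}.

\textit{Step 3: An admissible risk.} For a small constant $0<\eta\le1$, choose a radius $\rho\ge\gamma$ and an amplitude $a\le\eta$ by:
\begin{equation}\label{eq:cases}
(\rho,a)=\begin{cases}
(\gamma,\ \eta),&\gamma\ge1,\\
(\gamma,\ \eta\gamma^{K-2}),&\gamma<1\text{ and }K-1\le2r,\\
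(1,\ \eta),&\gamma<1\text{ and }K-1>2r.
\end{cases}
\end{equation}
In all three cases:
\begin{equation}\label{eq:scales}
a\rho^{2-j}\le\eta\quad(2\le j\le K),\qquad a\rho\,(\gamma/\rho)^{2r}=\eta\,\Gamma_r.
\end{equation}
Fix a smooth $\psi:\R\to[0,1]$ that equals $1$ on $(-\infty,9]$ and $0$ on $[16,\infty)$. Define:
\begin{align}
\Psi(x,y)&\eqdef\psi(\|x\|^2+\|y\|^2)\Big(-a\langle x,\bm f(y)\rangle+\frac{a^2}2\|\bm f(y)\|^2\Big),\\
J(w)&\eqdef\frac12\|w\|^2+\rho^2\Psi(w/\rho).
\end{align}
Then $\nabla J(0)=0$. On $\mathcal G$, the $j$th derivative of the second term of $J$ has norm at most $Ca\rho^{2-j}$ for $1\le j\le K$. By \eqref{eq:scales}, a small enough $\eta$ ensures that $J$ satisfies both assumptions and that $\nabla^2J\ge I/2$. A query to $J$ at $(x,y)$ can be answered from the value and Jacobian of $\bm f$ at $y/\rho$.

\textit{Step 4: The mean of this risk.} Fix an outcome in $\mathcal G$. Let $\xi(y)=a\rho\bm f(y/\rho)$ when $\|y\|\le3\rho$, and $\xi(y)=0$ otherwise. For small $\eta$, we have $\|\xi\|\le Ca\rho\le\rho$. On the ball $\mathcal B=\{\|w\|\le3\rho\}$:
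\begin{equation}
J(x,y)=\frac12\|y\|^2+\frac12\|x-\xi(y)\|^2.
\end{equation}
Let $(\bm x^\circ,\bm y^\circ)\sim\mathcal N(0,I/N)$, and let $\pi^\circ$ be the law of $(\bm x^\circ+\xi(\bm y^\circ),\bm y^\circ)$. The densities $\pi$ and $\pi^\circ$ are proportional on $\mathcal B$.

We use the following concentration inequality \cite{ledoux}. Under a density $e^{-V}$ with $\nabla^2V\ge\kappa I$, a $1$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-\kappa t^2/2}$. Integration by parts gives $\E_\pi\langle\w,\nabla J(\w)\rangle=\gamma^2$, so $\E_\pi\|\w\|\le\sqrt2\rho$. Also, $\E\|(\bm x^\circ,\bm y^\circ)\|\le\rho$. We apply the inequality to $\pi$ with $(\kappa,t)=(N/2,3\rho/2)$, and to the Gaussian with $(\kappa,t)=(N,\rho)$. It shows that $\pi$ and $\pi^\circ$ each give mass at most:
\begin{equation}
\omega\eqdef e^{-N\rho^2/2}=e^{-d(\rho/\gamma)^2/2}
\end{equation}
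to the complement of $\mathcal B$. Their total variation distance is thus at most $2\omega$.

Next, $\E_\pi\nabla_xJ=0$. The vector $x-\nabla_xJ(x,y)$ equals $\xi(y)$ on $\mathcal B$ and has norm at most $Ca\rho$ everywhere. The $x$-block $m_x$ of $m(\gamma)$ therefore satisfies:
\begin{equation}
\|m_x-\E\xi(\bm y^\circ)\|\le Ca\rho\,\omega.
\end{equation}
Since $\bm f$ is homogeneous of degree $2r$:
\begin{equation}
\E\xi(\bm y^\circ)=a\rho\lambda\,\bar{\bm f},\qquad
\lambda\eqdef\E\Big[\|\bm y^\circ/\rho\|^{2r}\,\mathbf 1\{\|\bm y^\circ\|\le3\rho\}\Big]\ge c\,(\gamma/\rho)^{2r}.
\end{equation}
The last inequality holds because $\gamma/2\le\|\bm y^\circ\|\le\gamma$ with probability at least $1/2$ for large $d$. For $d\ge2r$, the function $t^re^{-dt/2}$ decreases on $t\ge1$, so $\omega/\lambda\le Ce^{-d/2}$. As $n\le d^r$ and $d\ge C$, we conclude that on $\mathcal G$:
\begin{equation}\label{eq:close}
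\Big\|\frac{m_x}{a\rho\lambda}-\bar{\bm f}\Big\|\le Ce^{-d/2}\le\frac1{8\sqrt n}.
\end{equation}

\textit{Step 5: Conclusion.} Run any $n$-query estimator $\widehat{\bm m}$ on the random risk $J$. The number $a\rho\lambda$ does not depend on $\bm f$, so $\widehat{\bm f}=\widehat{\bm m}_x/(a\rho\lambda)$ is an estimator of the kind considered in Step 2. With probability at least $0.8$, both $\mathcal G$ and the event in \eqref{eq:hard} occur. In that case $J$ is admissible and, by \eqref{eq:close} and \eqref{eq:scales}:
\begin{equation}
\|\widehat{\bm m}-m(\gamma)\|\ge\frac{a\rho\lambda}{8\sqrt n}\ge c\,\frac{\Gamma_r}{\sqrt n}.
\end{equation}
Averaging over the outcomes in $\mathcal G$ shows that some admissible risk has mean-square error at least $c\,\Gamma_r^2/n$.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The upper bound is Theorem \ref{thm:upper}, applied with the index $k$ that attains the minimum in \eqref{eq:Q}.

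For the lower bound, we may assume that $Q\ge2$ and that $d$ exceeds the constants in Theorem \ref{thm:lower} for all $r\le R$. Otherwise $Q$ is bounded by a constant, and $n(\epsilon)\ge1$ suffices. Choose $r$ with $d^{r-1}\le Q/2<d^r$, so that $1\le r\le R$. Every $k\le\min\{2r,K-1\}$ satisfies $d^{\lfloor(k-1)/2\rfloor}\le Q/2$, and hence $\gamma^{2k}/\epsilon^2\ge Q/2$ by \eqref{eq:Q}. Therefore $\Gamma_r^2/\epsilon^2\ge Q/2$. By Theorem \ref{thm:lower}, either $n(\epsilon)>c\,d^r$ or $n(\epsilon)\ge c\,\Gamma_r^2/\epsilon^2$. In both cases, $n(\epsilon)\ge cQ$.

\begin{thebibliography}{99}
\bibitem{dalalyan} A. S. Dalalyan, ``Theoretical guarantees for approximate sampling from smooth and log-concave densities,'' \textit{J. R. Stat. Soc. B}, 2017.
\bibitem{durmus} A. Durmus and \'E. Moulines, ``High-dimensional Bayesian inference via the unadjusted Langevin algorithm,'' \textit{Bernoulli}, 2019.
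\bibitem{shen} R. Shen and Y. T. Lee, ``The randomized midpoint method for log-concave sampling,'' in \textit{Proc. NeurIPS}, 2019.
\bibitem{openai} OpenAI, ``Subpolynomial query complexity for well-conditioned log-concave sampling,'' preprint, github.com/openai/math, 2026.
\bibitem{giles} M. B. Giles, ``Multilevel Monte Carlo path simulation,'' \textit{Oper. Res.}, 2008.
\bibitem{giles2} M. B. Giles, M. B. Majka, L. Szpruch, S. J. Vollmer, and K. C. Zygalakis, ``Multi-level Monte Carlo methods for the approximation of invariant measures of stochastic differential equations,'' \textit{Stat. Comput.}, 2020.
\bibitem{ge} R. Ge, H. Lee, and J. Lu, ``Estimating normalizing constants for log-concave distributions: Algorithms and lower bounds,'' in \textit{Proc. STOC}, 2020.
\bibitem{tierney} L. Tierney and J. B. Kadane, ``Accurate approximations for posterior moments and marginal densities,'' \textit{J. Amer. Statist. Assoc.}, 1986.
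\bibitem{shun} Z. Shun and P. McCullagh, ``Laplace approximation of high dimensional integrals,'' \textit{J. R. Stat. Soc. B}, 1995.
\bibitem{katsevich} A. Katsevich, ``The Laplace approximation accuracy in high dimensions: A refined analysis and new skew adjustment,'' preprint, 2023.
\bibitem{katsevich2} A. Katsevich and A. Katsevich, ``High-dimensional Laplace asymptotics up to the concentration threshold,'' preprint, 2026.
\bibitem{hammersley} J. M. Hammersley and K. W. Morton, ``A new Monte Carlo technique: Antithetic variates,'' \textit{Proc. Cambridge Philos. Soc.}, 1956.
\bibitem{nusken} N. N\"usken and G. A. Pavliotis, ``Constructing sampling schemes via coupling: Markov semigroups and optimal transport,'' \textit{SIAM/ASA J. Uncertain. Quantif.}, 2019.
\bibitem{piponi} D. Piponi, M. D. Hoffman, and P. Sountsov, ``Hamiltonian Monte Carlo swindles,'' in \textit{Proc. AISTATS}, 2020.
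\bibitem{mira} A. Mira, R. Solgi, and D. Imparato, ``Zero variance Markov chain Monte Carlo for Bayesian estimators,'' \textit{Stat. Comput.}, 2013.
\bibitem{goodman} J. Goodman, K. K. Lin, and M. Morzfeld, ``Small-noise analysis and symmetrization of implicit Monte Carlo samplers,'' \textit{Comm. Pure Appl. Math.}, 2016.
\bibitem{takahashi} A. Takahashi and N. Yoshida, ``Monte Carlo simulation with asymptotic method,'' \textit{J. Japan Statist. Soc.}, 2005.
\bibitem{chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, ``Query lower bounds for log-concave sampling,'' in \textit{Proc. FOCS}, 2023.
\bibitem{bakhvalov} N. S. Bakhvalov, ``On the approximate calculation of multiple integrals,'' \textit{Vestnik Moskov. Univ.}, 1959.
\bibitem{mathe} P. Math\'e and E. Novak, ``Simple Monte Carlo and the Metropolis algorithm,'' \textit{J. Complexity}, 2007.
\bibitem{rizk} E. Rizk, S. Vlaski, and A. H. Sayed, ``Enforcing privacy in distributed learning with performance guarantees,'' arXiv:2301.06412, 2023.
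\bibitem{vlaski} S. Vlaski and A. H. Sayed, ``Graph-homomorphic perturbations for private decentralized learning,'' in \textit{Proc. ICASSP}, 2021.
\bibitem{kruse} R. Kruse and Y. Wu, ``A randomized Milstein method for stochastic differential equations with non-differentiable drift coefficients,'' \textit{Discrete Contin. Dyn. Syst. B}, 2019.
\bibitem{stroud} A. H. Stroud, ``Quadrature methods for functions of more than one variable,'' \textit{Ann. New York Acad. Sci.}, 1960.
\bibitem{vybiral} J. Vyb\'iral, ``A variant of Schur's product theorem and its applications,'' \textit{Adv. Math.}, 2020.
\bibitem{rio} E. Rio, ``Moment inequalities for sums of dependent random variables under projective conditions,'' \textit{J. Theoret. Probab.}, 2009.
\bibitem{peccati} G. Peccati and M. S. Taqqu, \textit{Wiener Chaos: Moments, Cumulants and Diagrams}. Springer, 2011.
\bibitem{ledoux} M. Ledoux, \textit{The Concentration of Measure Phenomenon}. Amer. Math. Soc., 2001.
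\end{thebibliography}

\end{document}
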